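\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip,mathtools,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Elastic geodesics between convex loops:\\ Equivalence with Wasserstein-Fisher-Rao and its converse}
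\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cristinelli and Iglesias proved that the square root velocity distance between two convex planar loops is the Wasserstein--Fisher--Rao (WFR) distance between their length measures. That distance is measured along chords in $L^2$, which in general leave the set of closed curves. We show that the equivalence holds for every elastic metric $G^{a,b}$. We also show that it holds for the Riemannian distance of the space of closed curves, once the transport is confined to measures with vanishing first moment. We then prove the converse: if one loop is strictly convex and $C^1$, either identity forces the other loop to be convex. For the chordal distance we find all convex reference loops with this property and prove a stability estimate with optimal exponent. Finally, a strictly convex $C^1$ loop is joined to any convex loop by exactly one minimizing geodesic in the space of all closed shapes, and this geodesic consists of convex loops.
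\end{abstract}

\section{Introduction}
An elastic metric measures a deformation $h$ of a plane curve $c$ by the bending and the stretching that it causes. The standard family \cite{MSJ} is
\[
G^{a,b}_c(h,h)=\int_{S^1}\Big(a^2|(h')^\perp|^2+b^2|(h')^\top|^2\Big)\frac{\dd s}{|c'|},\qquad a,b>0,
\]
where $\perp$ and $\top$ denote normal and tangential parts. Up to a factor, it depends only on $\lambda=a/(2b)$. For $\lambda=1$, the square root velocity transformation (SRVT) of \cite{SKJJ} turns it into the flat $L^2$ metric. For general $\lambda$ one obtains the $L^2$ metric of maps into a cone \cite{BCKKNP}.

Closed curves form a curved subset of this $L^2$ space, so they carry two shape distances. The \emph{geodesic} distance $D$ is the Riemannian one, in which all intermediate curves are closed. The \emph{chordal} distance $d$ ignores this constraint and is commonly used as a substitute, since explicit geodesics of closed curves are available only for $a=b$; see \cite{YMSM} and \cite[Section 3.2]{BCKKNP}. Both distances involve a nonconvex minimization over reparametrizations.

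Unbalanced optimal transport can remove this nonconvexity. Bauer, Hartman and Klassen \cite{BHK,HBK} identified the square root normal field distance between surfaces with the Wasserstein--Fisher--Rao distance $\cU$ of \cite{CPSV,LMS} between their area measures. The closest result to ours is due to Cristinelli and Iglesias \cite[Theorem 3.15]{CI}. It states that
\begin{equation}\label{eq:CI}
d(c_0,c_1)=\cU(\mu_{c_0},\mu_{c_1})\qquad\text{if $\lambda=1$ and $c_0,c_1$ are convex,}
\end{equation}
where $\mu_c$ is the length measure of $c$. Their proof rests on monotone transport on the circle, and it also produces an optimal reparametrization for non-degenerate loops.

A separate line of work builds new metrics on convex shapes from transport. Length measures have vanishing first moment, a property that transport geodesics do not preserve. Charon and Pierron \cite{CP} therefore imposed it along the whole path. Bauer, Charon, Needham and Nishino \cite{BCNN} introduced the unbalanced version $\cV$ of this constrained distance and proved that its infimum is attained. They left the resulting geometry of convex sets for future study \cite[Example 5.5]{BCNN}. A convex solver for $\cV$ is given in \cite{NBNC}.

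\subsection*{Contribution and outlook}
We strengthen \eqref{eq:CI} in three ways, each valid for all $\lambda>0$.

First, we prove the equivalence for the geodesic distance as well as for the chordal one. For all convex loops, Theorem \ref{thm:equiv} gives
\begin{equation}\label{eq:both}
d(c_0,c_1)=\cU(\mu_{c_0},\mu_{c_1}),\qquad D(c_0,c_1)=\cV(\mu_{c_0},\mu_{c_1}).
\end{equation}
The paths competing for $D$ may pass through arbitrary closed curves. For smooth endpoints, the value is unchanged if only smooth paths of immersions are allowed. Thus the metric of \cite{BCNN} on planar convex shapes is the classical elastic metric, and the Riemannian distance between convex loops is the value of a convex problem.

Second, we show that convexity is necessary. Call a strictly convex $C^1$ loop an \emph{oval}. If $c_0$ is an oval and $c_1$ is any loop, then each identity in \eqref{eq:both} holds \emph{if and only if} $c_1$ is convex (Theorems \ref{thm:converse} and \ref{thm:geodesic}). For $d$, the convex loops $c_0$ with this property are exactly those without segments whose exterior angles are smaller than $\pi/\lambda$. If such a $c_0$ has curvature bounded away from zero, then for loops of unit length
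\[
C^{-1}\,d(c,c^*)^4\le d^2(c_0,c)-\cU^2(\mu_{c_0},\mu_c)\le 4\,d(c,c^*),
\]
where $c^*$ is the convex loop with the same length measure as $c$. The exponent $4$ is optimal. Proposition \ref{prop:pairs} describes the cases of equality when neither loop is assumed convex.

Third, any two convex loops are joined by a minimizing geodesic for $D$ made of convex loops (Corollary \ref{cor:geo}). If one of them is an oval, there is no other minimizing geodesic in the space of all closed shapes (Theorem \ref{thm:geodesic}). These geodesics consist of absolutely continuous curves. We do not decide whether smooth endpoints give smooth intermediate curves.

Several of our tools are adapted from elsewhere. The proof of \eqref{eq:both} uses the regularization argument behind the Benamou--Brenier formula \cite[Chapter 8]{AGS}, and the lift of the WFR metric to cone-valued maps from \cite{CPSV,GV}. The stability estimate is an unbalanced, periodic relative of the quantitative Hardy--Littlewood inequalities of \cite{CF,Lem}. In the study of geodesics, measures on trajectories and the multiplier of the constraint follow Brenier's treatment of incompressible flows \cite{Bre}. The exclusion of crossings follows the idea of Mather's shortening lemma \cite[Chapter 8]{Vil}.

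\subsection*{Organization of the paper}
Section \ref{sec:pre} defines the four distances, and Section \ref{sec:equiv} proves \eqref{eq:both}. Section \ref{sec:converse} contains the converse and the stability estimate for the chordal distance. Section \ref{sec:geo} treats uniqueness of geodesics and the converse for the geodesic distance. Section \ref{sec:opt} records a consequence for shape optimization.

\subsection*{Notation and standing assumptions}
The parameter $\lambda>0$ is fixed and omitted from the notation. We write $S^1=\R/2\pi\Z$, with distance $\dist$, and view functions on $S^1$ as periodic functions on $\R$. The Euclidean product on $\C$ is $z\cdot w$. The set of finite nonnegative measures on $S^1$ is $\cM_+$, the mass of $\mu$ is $|\mu|$, and
\[
\cM^0:=\Big\{\mu\in\cM_+:\int e^{ix}\dd\mu(x)=0\Big\}.
\]
We put $L^2:=L^2(S^1,\C)$, $\cH:=H^1([0,1],\C)$ and $\cH_0:=H^1_0([0,1],\C)$. Elements of $\cH$ are called \emph{trajectories}. Dots denote derivatives in the time $t\in[0,1]$. \emph{Homogeneous} means positively homogeneous of degree two, unless another degree is stated.

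\section{Preliminaries}\label{sec:pre}
\subsection{Chordal and geodesic elastic distances}
Let $\cI$ be the set of \emph{loops}, that is, absolutely continuous maps $c:S^1\to\C$ with $c'\ne0$ a.e., modulo translations. Let $\Pi$ be the group of orientation preserving homeomorphisms of $S^1$ that are absolutely continuous together with their inverse. The SRVT of $c$ is $q=\Phi(c):=c'/\sqrt{|c'|}\in L^2$. We have
\[
c'=F(q),\quad F(z):=|z|z,\qquad\qquad \Phi(c\circ\phi)=q*\phi:=\sqrt{\phi'}\,q\circ\phi .
\]
The cone metric $\mathrm dr^2+\lambda^2r^2\mathrm d\theta^2$ on $\C$ has the distance $\varrho$ given by
\[
\varrho^2(z,w)=|z|^2+|w|^2-2\langle z,w\rangle_\lambda,\qquad
\langle z,w\rangle_\lambda:=|z||w|\cos\min\{\lambda\dist(\arg z,\arg w),\pi\}.
\]
It is bi-Lipschitz equivalent to the Euclidean distance. Its geodesics are segments in a developed sector, or pass through the origin, and they can be chosen to depend measurably on the endpoints. For $\gamma=re^{i\theta}\in\cH$ we set
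\[
|\dot\gamma|_\lambda^2:=\dot r^2+\lambda^2r^2\dot\theta^2,\qquad A(\gamma):=\int_0^1|\dot\gamma|^2_\lambda\dd t ,
\]
with $|\dot\gamma|_\lambda=0$ on $\{\gamma=0\}$. As the energy of a curve in $(\C,\varrho)$, the functional $A$ is lower semicontinuous under uniform convergence. It is continuous on $\cH$ by Vitali's theorem, because $\dot\gamma=0$ a.e.\ on $\{\gamma=0\}$.

A \emph{path} is an element $q\in L^2(S^1,\cH)$, viewed as a curve $t\mapsto q_t\in L^2$. Its energy is $E(q):=\int_{S^1}A(q(s))\dd s$, and it is \emph{closed} if $\int_{S^1}F(q_t)\dd s=0$ for every $t$. For a smooth path of immersions, writing $c_t'=r^2e^{i\theta}$ shows that $E(\Phi(c))=\int_0^1G^{\lambda,1/2}_{c_t}(\dot c_t,\dot c_t)\dd t$.

\begin{definition}
For $q_0,q_1\in L^2$ and $c_0,c_1\in\cI$, set
\begin{align*}
d^2(q_0,q_1)&:=\inf_{\phi\in\Pi}\int_{S^1}\varrho^2(q_0,q_1*\phi)\dd s,\qquad d(c_0,c_1):=d(\Phi(c_0),\Phi(c_1)),\\
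D^2(c_0,c_1)&:=\inf\big\{E(q):\ q\text{ closed},\ q_0=\Phi(c_0),\ q_1=\Phi(c_1\circ\phi),\ \phi\in\Pi\big\}.
\end{align*}
For smooth immersions, $D^\infty$ is defined like $D$, using only smooth diffeomorphisms and smooth paths of immersed loops.
\end{definition}

Thus $D^\infty$ is the usual geodesic distance of $G^{\lambda,1/2}$ on the shape space of closed curves, and for $\lambda=1$ the distance $d$ is $d_{\operatorname{SRVT}}$ of \cite{CI}. All three are pseudometrics that are invariant under the respective reparametrizations, and $d\le D\le D^\infty$.

\begin{lemma}\label{lem:shift}
Let $\phi_n\in\Pi$ satisfy $\sqrt{\phi_n'}\to1$ in $L^2$. Then there are a subsequence and $\tau\in\R$ such that $u*\phi_n\to u(\cdot+\tau)$ in $L^2$ for all $u\in L^2$. Consequently, two loops with $d(c_0,c_1)=0$ differ by an element of $\Pi$.
\end{lemma}
\begin{proof}
Since $\phi_n'\to1$ in $L^1$, a subsequence of $\phi_n$ converges uniformly to a shift. This gives the first claim for continuous $u$. It extends to all $u$ because $u\mapsto u*\phi_n$ is an isometry.

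If $d(c_0,c_1)=0$, parametrize both loops with constant speed. From $\varrho(z,w)\ge\big||z|-|w|\big|$ we see that the speeds agree and that $\sqrt{\phi_n'}\to1$ along a minimizing sequence. Hence $\Phi(c_0)$ is a shift of $\Phi(c_1)$.
\end{proof}

\subsection{Length measures and convex loops}
For $q\in L^2$ let $\mu[q]:=(\arg q)_\#(|q|^2\dd s)$. The \emph{length measure} of a loop is $\mu_c:=\mu[\Phi(c)]\in\cM^0$.

\begin{definition}
A function $q\in L^2$ is \emph{monotone} if $q=re^{i\theta}$, where $r>0$ a.e.\ and $\theta:\R\to\R$ is nondecreasing with $\theta(s+2\pi)=\theta(s)+2\pi$. A loop $c$ is \emph{convex} if $\Phi(c)$ is monotone.
\end{definition}

Convex loops are the positively oriented boundaries of compact convex sets, traversed once, with doubly covered segments included \cite[Theorem 3.2]{CP}.

A monotone $q$ can be reparametrized into a \emph{normal form} $\rho e^{i\theta}$, where $\rho$ is the constant with $2\pi\rho^2=|\mu[q]|$. Then $\theta$ is the generalized inverse of a distribution function of the periodic lift of $\rho^{-2}\mu[q]$ to $\R$. Hence every nonzero $\mu\in\cM_+$ equals $\mu[q]$ for a monotone $q$, which is unique up to $\Pi$. In particular, each loop $c$ has a \emph{convexification} $c^*$, the convex loop with $\mu_{c^*}=\mu_c$.

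The segments of a convex loop correspond to the atoms of $\mu_c$. Its exterior angles are the lengths of the components of $S^1\setminus\supp\mu_c$. An \emph{oval} is therefore a convex loop whose length measure has full support and no atoms.

\subsection{Wasserstein-Fisher-Rao}
A \emph{coupling} of $\mu_0,\mu_1\in\cM_+$ is a finite measure $\nu$ on $\C^2$ with $(\arg z)_\#(|z|^2\nu)=\mu_0$ and $(\arg w)_\#(|w|^2\nu)=\mu_1$. The WFR distance of $(S^1,\lambda\dist)$ is given by $\cU^2(\mu_0,\mu_1):=\inf_\nu\int\varrho^2\dd\nu$. As in \cite{CI}, the couplings $(q_0,q_1*\phi)_\#\mathrm ds$ show that
\begin{equation}\label{eq:lower}
\cU(\mu[q_0],\mu[q_1])\le d(q_0,q_1)\qquad\text{for all }q_0,q_1\in L^2 .
\end{equation}
Put $k(x,y):=\cos\min\{\lambda\dist(x,y),\pi/2\}$. A \emph{dual pair} consists of continuous functions $f,g:S^1\to(0,\infty)$ with $f(x)g(y)\ge k(x,y)$ for all $x,y$.

\begin{theorem}[{\cite[Theorems 6.3 and 7.20]{LMS}}]\label{thm:dual}
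For $\mu_0,\mu_1\in\cM_+$,
\[
\cU^2(\mu_0,\mu_1)=|\mu_0|+|\mu_1|-\inf J,\qquad J(f,g):=\int f^2\dd\mu_0+\int g^2\dd\mu_1,
\]
where the infimum is taken over dual pairs.
\end{theorem}

\subsubsection{Dynamic viewpoint and the closure constraint}
A \emph{solution} is a weakly continuous curve $(\mu_t)_{t\in[0,1]}$ in $\cM_+$, together with Borel functions $v,w$ on $[0,1]\times S^1$, such that
\[
\partial_t\mu+\partial_x(v\mu)=2w\mu\ \text{ in distributions},\qquad B:=\int_0^1\!\!\int(w^2+\lambda^2v^2)\dd\mu_t\dd t<\infty .
\]
It is \emph{closed} if $\mu_t\in\cM^0$ for all $t$.

\begin{definition}
For $\mu_0,\mu_1\in\cM^0$, let $\cV^2(\mu_0,\mu_1)$ be the infimum of the action $B$ over closed solutions from $\mu_0$ to $\mu_1$.
\end{definition}

Up to a constant factor, this is the constrained distance of \cite{BCNN} with parameter $\delta=1/(2\lambda)$.

A \emph{plan} is a finite Borel measure $P$ on $\cH$ with finite second moment. Its marginals, mass, moment and action are
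\[
\mu_t:=(\arg\gamma_t)_\#(|\gamma_t|^2P),\quad L_P(t):=|\mu_t|,\quad m_P(t):=\int e^{ix}\dd\mu_t=\int F(\gamma_t)\dd P,\quad A(P):=\int A\dd P .
\]
It is \emph{closed} if $m_P\equiv0$. A path $q$ defines the plan $q_\#\mathrm ds$, with marginals $\mu[q_t]$ and action $E(q)$.

\begin{lemma}\label{lem:plan}
The marginals of a plan $P$ belong to a solution with $B\le A(P)$. For $\psi\in C^1(S^1)$, the function $t\mapsto\int\psi\dd\mu_t$ is absolutely continuous, and
\begin{equation}\label{eq:moment}
\Big|\frac{\mathrm d}{\mathrm dt}\int\psi\dd\mu_t\Big|^2\le C_\psi\,L_P(t)\int|\dot\gamma_t|_\lambda^2\dd P .
\end{equation}
\end{lemma}
\begin{proof}
The marginals are weakly continuous by dominated convergence. The map $re^{i\theta}\mapsto r^2\psi(\theta)$ is $C^1$, so
\[
\frac{\mathrm d}{\mathrm dt}\int\psi\dd\mu_t=\int\Big(2\frac{\dot r}{r}\psi(\theta)+\dot\theta\,\psi'(\theta)\Big)r^2\dd P .
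\]
Cauchy--Schwarz gives \eqref{eq:moment}. Let $(v,w)$ be the conditional expectation of $(\dot\theta,\dot r/r)$ given $(t,\arg\gamma_t)$, with respect to $r^2\dd t\dd P$. The displayed identity becomes the continuity equation, and Jensen's inequality gives $B\le A(P)$.
\end{proof}

\section{Both elastic distances are Wasserstein-Fisher-Rao}\label{sec:equiv}
The flow of a smooth vector field on $S^1$ preserves cyclic order. Applied to tangent directions, it therefore preserves convexity, and every smooth solution lifts to a path of convex curves with the same energy. A general solution can be smoothed by averaging over rotations, which respects the closure constraint. This moves the endpoints slightly, so we first show that weakly close measures give elastically close convex loops.

\subsection{Closing a path}
For $a\in\C$ with $|a|\le\frac12$, define $S_a(z):=F^{-1}(F(z)+a|z|^2)$.

\begin{lemma}\label{lem:close}
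Let $P$ be a plan and $a\in\cH_0$ with $\|a\|_\infty\le\frac12$. The image $P'$ of $P$ under $\gamma\mapsto(S_{a(t)}\gamma_t)_t$ has the same marginals at $t=0,1$, and
\[
m_{P'}=m_P+aL_P,\qquad A(P')\le C\big(A(P)+\|L_P\|_\infty\|\dot a\|_{L^2}^2\big).
\]
\end{lemma}
\begin{proof}
The claims on marginals and moment follow from the definition. For $z\neq0$, the map $S_a(z)$ is nonzero, smooth in $(a,z)$, and homogeneous of degree one in $z$. Hence $|\frac{\mathrm d}{\mathrm dt}S_a\gamma|\le C(|\dot\gamma|+|\dot a||\gamma|)$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $q$ be monotone. Let $\mu^n\rightharpoonup\mu[q]$ have smooth positive densities and normal forms $q^n$. Then $d(q,q^n)\to0$. If all these measures lie in $\cM^0$, the corresponding loops satisfy $D(c,c^n)\to0$, and also $D^\infty(c,c^n)\to0$ when $c$ is a smooth immersion.
\end{lemma}
\begin{proof}
Take $q=\rho e^{i\theta}$ in normal form and write $q^n=\rho_ne^{i\theta_n}$. Normalize all distribution functions to agree at one point that is not an atom of $\mu[q]$. They then converge at every continuity point of the limit, and so do their inverses. Thus $\rho_n\to\rho$, and $\theta_n-\theta\to0$ boundedly a.e. Consequently the energy of the path
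\[
u^n_t:=\big((1-t)\rho+t\rho_n\big)\,e^{i((1-t)\theta+t\theta_n)}
\]
tends to zero, which proves the first claim.

Suppose that the measures lie in $\cM^0$. The moment $m_n$ of $u^n$ vanishes at $t=0,1$, and it tends to zero in $\cH_0$ by \eqref{eq:moment}. The mass $L_n$ is bounded in $C^1$ and bounded away from zero. So $a_n:=-m_n/L_n\to0$ in $\cH_0$. By Lemma \ref{lem:close}, $S_{a_n}u^n$ is a closed path from $q$ to $q^n$ whose energy tends to zero. If $c$ is a smooth immersion, this path is smooth and nowhere zero.
\end{proof}

\subsection{Lift of smooth solutions}
\begin{lemma}\label{lem:lift}
Let $(\mu_t,v,w)$ be a solution with $\mu_t=\sigma_t\dd x$, where $\sigma>0$ and $\sigma,v,w$ are smooth. There is a smooth, nowhere vanishing path $q$ of monotone functions with $\mu[q_t]=\mu_t$ and $E(q)=B$.
\end{lemma}
\begin{proof}
Let $\Theta_t:\R\to\R$ be the flow of $v$. It is an increasing diffeomorphism commuting with translation by $2\pi$. Put $R_t:=(\sigma_t(\Theta_t)\Theta_t')^{1/2}$ and $q_t:=R_te^{i\Theta_t}$. Then $q_t$ is monotone and $\mu[q_t]=\mu_t$. Moreover,
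\[
\partial_t(R^2)=\big(\partial_t\sigma+\partial_x(v\sigma)\big)(\Theta)\,\Theta'=2w(\Theta)R^2 .
\]
Hence $|\dot q|_\lambda^2=(w^2+\lambda^2v^2)(\Theta)R^2$, whose integral is $B$.
\end{proof}

\subsection{Equivalence result}
\begin{theorem}\label{thm:equiv}
Let $\lambda>0$, and let $c_0,c_1\in\cI$ have length measures $\mu_0,\mu_1$. Then
\[
d(c_0,c_1)\ge\cU(\mu_0,\mu_1),\qquad D(c_0,c_1)\ge\cV(\mu_0,\mu_1).
\]
Both are equalities if $c_0$ and $c_1$ are convex. If they are convex smooth immersions, then also $D^\infty(c_0,c_1)=\cV(\mu_0,\mu_1)$. Moreover, equality holds in \eqref{eq:lower} for all monotone $q_0,q_1$.
\end{theorem}
\begin{proof}
The inequalities follow from \eqref{eq:lower} and Lemma \ref{lem:plan}.

Let $q_0,q_1$ be monotone, and take a solution from $\mu[q_0]$ to $\mu[q_1]$ with action $B$. Extend $\mu_t$ constantly outside $[0,1]$, with $v=w=0$ there. Convolve $\mu$, $v\mu$ and $w\mu$ in $(t,x)$ with a smooth probability kernel supported in $[-\eps,\eps]^2$, add $\eps\dd x$ to the first of them, and rescale $[-\eps,1+\eps]$ to $[0,1]$.

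The result is a smooth solution with positive density, whose endpoints converge weakly to the original ones as $\eps\to0$. Its action is at most $(1+2\eps)B$ by Jensen's inequality, because the integrand is convex and homogeneous of degree one in $(\mu,v\mu,w\mu)$, and nonincreasing in the first variable. It is closed if the original solution is, because $\cM^0$ is a rotation invariant convex cone containing $\mathrm dx$.

Let $q^\eps$ be the lift given by Lemma \ref{lem:lift}. Its endpoints are smooth reparametrizations of normal forms, so Lemma \ref{lem:cont} yields
\begin{equation}\label{eq:upper}
d(q_0,q_1)\le d(q_0,q_0^\eps)+\sqrt{(1+2\eps)B}+d(q_1^\eps,q_1)\longrightarrow\sqrt B .
\end{equation}
Given a coupling $\nu$, join each pair $(z,w)$ by a constant speed geodesic of the cone. This defines a plan with action $\int\varrho^2\dd\nu$. Lemma \ref{lem:plan} and \eqref{eq:upper} now give $d\le\cU$.

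For a closed solution, $q^\eps$ is a smooth path of immersed loops. So \eqref{eq:upper} holds for $D$, and for $D^\infty$ if the endpoints are smooth immersions. Taking the infimum over closed solutions finishes the proof.
\end{proof}

We will use the following consequence twice. For every loop $c$ and every monotone $\bar q$,
\begin{equation}\label{eq:proj}
d(c,c^*)\le d(\Phi(c),\bar q)+\cU(\mu[\bar q],\mu_c)\le2\,d(\Phi(c),\bar q).
\end{equation}

Let $\mu_0,\mu_1\in\cM^0\setminus\{0\}$. Every closed path gives a closed plan, so by Lemma \ref{lem:plan} and Theorem \ref{thm:equiv}, $\cV^2=\cV^2(\mu_0,\mu_1)$ is also the infimum of $A(P)$ over closed plans from $\mu_0$ to $\mu_1$. We call the minimizers \emph{optimal plans}. One competitor is
\begin{equation}\label{eq:P0}
P^0:=\big(x\mapsto((1-t)e^{ix})_t\big)_\#\mu_0+\big(x\mapsto(te^{ix})_t\big)_\#\mu_1,
\end{equation}
which has action $|\mu_0|+|\mu_1|$ and mass $(1-t)^2|\mu_0|+t^2|\mu_1|>0$.

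\begin{lemma}\label{lem:compact}
Let $P_n$ be a minimizing sequence of closed plans from $\mu_0$ to $\mu_1$. There is an optimal plan $P$ such that, along a subsequence,
\[
\int\psi(\gamma_0,\gamma_t)\dd P_n\to\int\psi(\gamma_0,\gamma_t)\dd P
\]
for all $t$ and all continuous homogeneous $\psi$ on $\C^2$. Every optimal plan satisfies $\min L_P>0$ and $\int|\dot\gamma_t|_\lambda^2\dd P=\cV^2$ for a.e.\ $t$.
\end{lemma}
\begin{proof}
Replace $P_n$ by the image of $\|\gamma\|_\infty^2P_n$ under $\gamma\mapsto\gamma/\|\gamma\|_\infty$. This preserves integrals of homogeneous functions. The new measures live on the unit sphere of $C([0,1],\C)$. Their masses are bounded because $\|\gamma\|_\infty^2\le2|\gamma_0|^2+2A(\gamma)$, and they are tight because the sublevel sets of $A$ in the sphere are compact. The functions $\psi(\gamma_0,\gamma_t)$ are bounded and continuous on the sphere. Hence a narrow limit $P$ has the stated convergence property, has the right endpoints, and is closed. It is optimal by lower semicontinuity of $A$.

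Now let $P$ be any optimal plan and $0<t<1$. If $L_P(t)=0$, then $A(P)\ge|\mu_0|/t+|\mu_1|/(1-t)>A(P^0)$, which is impossible. Let $A_1,A_2$ be the actions of $P$ on $[0,t]$ and $[t,1]$. A piecewise affine time change moving $t$ to $\tau$ gives the action $\frac t\tau A_1+\frac{1-t}{1-\tau}A_2$. This is minimal at $\tau=t$, which forces $A_1=t\cV^2$.
\end{proof}

\begin{corollary}\label{cor:geo}
Any convex loops $c_0,c_1$ are joined by convex loops $c_t$ with $D(c_t,c_{t'})=|t-t'|D(c_0,c_1)$. If $\mu_{c_0}$ and $\mu_{c_1}$ are both invariant under rotation by $2\pi/n$ for some $n\ge2$, then $D(c_0,c_1)=d(c_0,c_1)$.
\end{corollary}
\begin{proof}
Let $c_t$ be the convex loop whose length measure is the marginal $\mu_t\ne0$ of an optimal plan. Restricting the plan in time gives $\cV(\mu_t,\mu_{t'})\le|t-t'|\cV(\mu_0,\mu_1)$, and the triangle inequality forces equality. In the symmetric case, averaging a plan over the $n$ rotations makes it closed without changing its action or its endpoints. Hence $\cV\le\cU$.
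\end{proof}

\begin{example}
In general $D>d$ on convex loops, even for $\lambda=1$. Let $q$ take the values $1-i$, $1+i$, $-1+2i$, $-1$, $-1-2i$ on consecutive intervals of lengths $\alpha,\alpha,\beta,2\sigma,\beta$. With $M_t(x+iy):=x+i(1+t)y$, each $M_tq$ is monotone, and
\[
\int_{S^1} F(M_tq)\dd s=2(\alpha Y_t-\beta X_t-\sigma),\qquad X_t=\sqrt{1+4(1+t)^2},\quad Y_t=\sqrt{1+(1+t)^2}.
\]
Both $X_t$ and $Y_t$ increase while $Y_t/X_t$ decreases, so we can choose $\alpha,\beta,\sigma>0$ to make this vanish at $t=0,1$. It then has no zero in between, since $(X_t,Y_t)$ moves on a hyperbola.

We have $2z\cdot w\le M_1z\cdot z+M_1^{-1}w\cdot w$, with equality only for $w=M_1z$. The integral of the right-hand side is the same for all couplings of $\mu[q]$ and $\mu[M_1q]$. So a plan with action $\cU^2$ consists of trajectories $t\mapsto M_tz$ and is not closed. By Lemma \ref{lem:compact}, $\cV>\cU$.
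\end{example}

\section{The equivalence characterizes convexity}\label{sec:converse}
We now study the deficit
\[
\Delta(c_0,c_1):=d^2(c_0,c_1)-\cU^2(\mu_{c_0},\mu_{c_1})\ge0
\]
for loops that need not be convex. The idea is to write it as the integral of a nonnegative function. Given a dual pair, and $z=r_0e^{ix}$, $w=r_1e^{iy}$, put
\[
\xi(z,w):=f(x)^2r_0^2+g(y)^2r_1^2-2\langle z,w\rangle_\lambda,\qquad \eta:=\frac{k(x,y)}{f(x)g(y)}\in[0,1].
\]
Since $\langle z,w\rangle_\lambda\le\eta fg\,r_0r_1$, we have
\begin{equation}\label{eq:xi}
\xi\ge(fr_0-gr_1)^2\qquad\text{and}\qquad\xi\ge(1-\eta^2)g^2r_1^2 .
\end{equation}
If $\mu[q_i]=\mu_i$, Theorem \ref{thm:dual} gives
\begin{equation}\label{eq:gap}
\int_{S^1}\xi(q_0,q_1)\dd s=\Big(\int_{S^1}\varrho^2(q_0,q_1)\dd s-\cU^2(\mu_0,\mu_1)\Big)+\big(J(f,g)-\inf J\big).
\end{equation}

\subsection{Equality for arbitrary pairs of loops}
Let $\kappa(\mu):=\min_y\int k(x,y)^2\dd\mu(x)$. This is positive exactly when all components of $S^1\setminus\supp\mu$ are shorter than $\pi/\lambda$. For $\lambda\le1$, the vanishing first moment gives $\kappa(\mu_c)>0$ for every loop not contained in a line.

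For positive continuous $g$, let $g^k(x):=\max_yk(x,y)/g(y)$. This is the smallest function that forms a dual pair with $g$. It satisfies
\begin{equation}\label{eq:transform}
g^k\le\frac1{\min g},\qquad \operatorname{Lip}(g^k)\le\frac{\lambda}{\min g},\qquad \int(g^k)^2\dd\mu_0\ge\frac{\kappa(\mu_0)}{(\min g)^2}.
\end{equation}
The existence statement below is a known type of result, compare \cite[Corollary 8]{GGV}.

\begin{proposition}\label{prop:pairs}
Let $c_0,c_1\in\cI$ have length measures with $\kappa(\mu_0),\kappa(\mu_1)>0$. Then $J$ has a minimizer $(f,g)$, and the loops can be parametrized so that $q_i=\Phi(c_i)$ satisfy
\[
f(\arg q_0)|q_0|=g(\arg q_1)|q_1|=M
\]
for a constant $M>0$. With these parametrizations, $\Delta(c_0,c_1)=0$ if and only if there is $\tau\in\R$ with
\begin{equation}\label{eq:contact}
f(\arg q_0(s))\,g(\arg q_1(s+\tau))=k\big(\arg q_0(s),\arg q_1(s+\tau)\big)\quad\text{for a.e. }s .
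\end{equation}
In that case, these shifts are exactly the optimal reparametrizations.
\end{proposition}
\begin{proof}
In a minimizing sequence, replace $f$ by $g^k$ and then $g$ by $f^k$. This does not increase $J$, and afterwards $f=g^k$ and $g=f^k$. By \eqref{eq:transform} and its symmetric version, the functions are uniformly bounded, bounded away from zero, and equi-Lipschitz. So a minimizer exists. Comparison with $(tf,g/t)$ gives $\int f^2\dd\mu_0=\int g^2\dd\mu_1$. Parametrizing by weighted arclength then yields the common constant $M$.

By \eqref{eq:xi} and \eqref{eq:gap},
\[
\int_{S^1}\varrho^2(q_0,q_1*\phi)\dd s-\cU^2(\mu_0,\mu_1)\ge M^2\int_{S^1}(1-\sqrt{\phi'})^2\dd s .
\]
If $\Delta=0$, it follows that every minimizer is a shift, and Lemma \ref{lem:shift} shows that a minimizer exists. For a shift, $\xi=2fg\,r_0r_1-2\langle z,w\rangle_\lambda$, which vanishes a.e.\ exactly when \eqref{eq:contact} holds.
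\end{proof}

In particular, for convex loops with $\kappa>0$, optimal reparametrizations exist, and all of them are bi-Lipschitz with respect to arclength.

\subsection{Stability}
The next estimate assumes nothing about the second loop except its length.

\begin{proposition}\label{prop:stab}
Let $c_0$ be a convex loop of length one, with length measure $\mu_0$ and $\kappa:=\kappa(\mu_0)>0$. Put $\omega(h):=\sup_x\mu_0([x,x+h])$. There is $C=C(\lambda,\kappa)$ such that every $c\in\cI$ of length one satisfies
\[
d^2(c,c^*)\le C\Big(\omega(h)+\frac{\Delta(c_0,c)}{h}\Big)\qquad\text{for all }h\in(0,1].
\]
\end{proposition}
\begin{proof}
Fix $\delta>\Delta(c_0,c)$. Since $\inf J\le J(1,1)=2$, identity \eqref{eq:gap} provides a dual pair with $J\le3$ and a reparametrization $q=\Phi(c\circ\phi)$ such that $\int\xi(q_0,q)\dd s\le\delta$, where $q_0=\Phi(c_0)$. We may assume $f=g^k$. By \eqref{eq:transform}, $\beta:=\min g$ satisfies $\beta^2\ge\kappa/3$, and $f\le1/\beta$.

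Write $q_0=r_0e^{ix}$ and $q=re^{iy}$, where $x=x(s)$ is the nondecreasing angle function and $y(s)-x(s)\in(-\pi,\pi]$. Consider the periodic set
\[
U:=\{s\in\R:\ \eta\ge\tfrac12\ \text{ and }\ fr_0\ge\tfrac12gr\}.
\]
From \eqref{eq:xi} we obtain, with integrals over one period,
\begin{equation}\label{eq:good}
\int_{U^c}r^2\dd s\le\frac{4\delta}{\beta^2},\qquad\int(1-\eta)r^2\dd s\le\frac\delta{\beta^2},\qquad r\le\frac{2r_0}{\beta^2}\ \text{ on }U .
\end{equation}

\emph{Step 1: the angle $y$ is almost monotone on $U$.} Let $\zeta:=2(1-\eta)/(\lambda^2h)$. For $s_1,s_2\in U$, denote values at $s_j$ by the index $j$. We claim that
\begin{equation}\label{eq:almost}
x_1\le x_2-h\quad\Longrightarrow\quad y_1-\zeta_1\le y_2+\zeta_2 .
\end{equation}
We may assume $y_1>y_2$. Then $y_2-x_1$ and $y_1-x_2$ lie between $y_2-x_2$ and $y_1-x_1$. So all four differences have modulus at most $\pi$ and less than $\pi/(2\lambda)$. At the four corresponding pairs, $-\log k(x,y)=\ell(y-x)$, where $\ell(u):=-\log\cos\lambda u$ satisfies $\ell''\ge\lambda^2$. The dual constraint at $(x_1,y_2)$ and $(x_2,y_1)$ gives
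\begin{align*}
-\log\eta_1-\log\eta_2&\ge\ell(y_1-x_1)+\ell(y_2-x_2)-\ell(y_2-x_1)-\ell(y_1-x_2)\\
&\ge\lambda^2(x_2-x_1)(y_1-y_2).
\end{align*}
As $-\log\eta\le2(1-\eta)$ for $\eta\in[\frac12,1]$, this proves \eqref{eq:almost}.

\emph{Step 2: a monotone approximation.} Define
\[
H(u):=\sup\{y(s)-\zeta(s):\ s\in U,\ x(s)\le u-h\},
\]
or $H(u):=u$ if $U$ is empty. This function is finite and nondecreasing, and $H(u+2\pi)=H(u)+2\pi$. On $U$ we have $H(x)\le y+\zeta$ by \eqref{eq:almost}, and $y-\zeta\le H(x+h)$ by definition. Therefore
\[
|y-H(x)|\le\zeta+H(x+h)-H(x)\quad\text{on }U .
\]
The measure $\mathrm dH$ has mass $2\pi$ on $S^1$, so Fubini's theorem gives
\[
\int\big(H(x+h)-H(x)\big)r_0^2\dd s=\int_{S^1}\big(H(u+h)-H(u)\big)\dd\mu_0(u)\le2\pi\omega(h).
\]
The function $\bar q:=re^{iH(x)}$ is monotone, and $\varrho(q,\bar q)\le r\min\{2,\lambda|y-H(x)|\}$. Using \eqref{eq:good},
\[
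d^2(q,\bar q)\le4\int_{U^c}r^2\dd s+2\lambda\int_U|y-H(x)|\,r^2\dd s
\le\frac{16\delta}{\beta^2}+\frac{4\delta}{\lambda\beta^2h}+\frac{16\pi\lambda\,\omega(h)}{\beta^4}.
\]
Apply \eqref{eq:proj} and let $\delta\downarrow\Delta(c_0,c)$.
\end{proof}

\subsection{Characterization result}
\begin{theorem}\label{thm:converse}
Let $\lambda>0$ and let $c_0$ be a convex loop with length measure $\mu_0$. The following are equivalent.
\begin{enumerate}
\item[(a)] For $c\in\cI$, the identity $d(c_0,c)=\cU(\mu_0,\mu_c)$ holds if and only if $c$ is convex.
\item[(b)] The loop $c_0$ contains no segment, and its exterior angles are smaller than $\pi/\lambda$.
\end{enumerate}
If (b) holds, $|\mu_0|=1$ and $\mu_0\le\Lambda\dd x$, then every $c\in\cI$ of length one satisfies
\begin{equation}\label{eq:two}
C^{-1}d(c,c^*)^4\le\Delta(c_0,c)\le4\,d(c,c^*),\qquad C=C(\lambda,\kappa(\mu_0),\Lambda).
\end{equation}
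\end{theorem}
\begin{proof}
Both $d^2$ and $\cU^2$ equal the sum of the two lengths minus twice a supremum of integrals of $\langle\cdot,\cdot\rangle_\lambda$. Hence dilating either loop by $t>0$ multiplies $\Delta$ by $\sqrt t$, and we may normalize lengths to one.

Assume (b), so that $\kappa(\mu_0)>0$ and $\omega(h)\to0$ as $h\to0$. If $\Delta(c_0,c)=0$, Proposition \ref{prop:stab} gives $d(c,c^*)=0$, and $c$ is convex by Lemma \ref{lem:shift}. Together with Theorem \ref{thm:equiv}, this proves (a).

For \eqref{eq:two}, note that $\cU\le d\le2$. When $\Delta>0$, the lower bound follows from Proposition \ref{prop:stab} with $h=\sqrt\Delta/2$. The upper bound follows from $\cU(\mu_0,\mu_c)=d(c_0,c^*)$ and the triangle inequality.

It remains to find a nonconvex $c$ with $\Delta(c_0,c)=0$ when (b) fails. Suppose first that $\kappa(\mu_0)>0$ and that $c_0$ contains a segment. Parametrize $c_0$ with constant speed, so that $q_0=\Phi(c_0)$ is constant on an interval $I$. By Theorem \ref{thm:equiv} and Proposition \ref{prop:pairs}, a circle has a parametrization whose SRVT $q$ satisfies $\int\varrho^2(q_0,q)\dd s=\cU^2$. On $I$, compose $q$ with the reflection of $I$ about its midpoint. This changes neither $\mu[q]$ nor the integral. The new loop is not convex, since its tangent turns clockwise on $I$.

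Suppose finally that $\kappa(\mu_0)=0$, so that $k(\cdot,y_0)=0$ $\mu_0$-a.e.\ for some $y_0$. Let $c^*$ be a square with a side of direction $y_0$. Exchange this side with the next one to obtain a nonconvex loop $c$. Let $q$ be the SRVT of any parametrization of $c^*$, and let $[s_0,s_1]$ and $[s_1,s_2]$ be the intervals of these two sides. We modify $q$ into the SRVT $q_n$ of a parametrization of $c$. On $[s_2-\frac1n,s_2]$ we run through the whole side of direction $y_0$. The short piece previously traced on that interval is traced on $[s_0,s_1]$ instead, with constant speed. The $q_n$ are bounded in $L^2$, and $\langle q_0,q\rangle_\lambda\le0$ a.e.\ on $[s_0,s_1]$. By Cauchy--Schwarz,
\[
\lim_n\int_{S^1}\langle q_0,q_n\rangle_\lambda\dd s=\int_{S^1\setminus[s_0,s_1]}\langle q_0,q\rangle_\lambda\dd s\ge\int_{S^1}\langle q_0,q\rangle_\lambda\dd s .
\]
Thus $d(c_0,c)\le d(c_0,c^*)=\cU(\mu_0,\mu_c)$.
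\end{proof}

\begin{example}
The exponent $4$ in \eqref{eq:two} cannot be lowered for any $\lambda$. Let $c_0$ be the circle with $q_0(s)=e^{is}/\sqrt{2\pi}$. Fix an integer $n>\max\{2,2\lambda\}$, let $y(s)$ be the point $y_j=2\pi j/n$ nearest to $s$, and put $f(s):=k(s,y(s))=\max_jk(s,y_j)>0$. Then $q:=fe^{iy}/\|f\|_{L^2}$ is the SRVT of a regular $n$-gon $c^*$ of length one. This parametrization is optimal, because
\[
\int_{S^1}\langle q_0,q*\phi\rangle_\lambda\dd s\le\int_{S^1} f\,|q_0|\,|q*\phi|\dd s\le\|fq_0\|_{L^2},
\]
with equality for $\phi=\mathrm{id}$.

For small $\delta>0$, define $c_\delta$ by replacing $q(s)$ with $q(2\pi/n-s)$ for $|s-\pi/n|<\delta$. This folds in one corner and preserves the length measure. The function $\langle q_0,q\rangle_\lambda$ changes by $O(\delta)$ on an interval of length $2\delta$, so $\Delta(c_0,c_\delta)=O(\delta^2)$. Clearly $d^2(c_\delta,c^*)=O(\delta)$.

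On the other hand, $c_\delta$ has four consecutive sides with directions $y_0,y_1,y_0,y_1$, each of length at least $C^{-1}\delta$. In any parametrization of $c^*$, the directions $y_0$ and $y_1$ occupy two disjoint arcs. Hence one of the four sides is a.e.\ matched with directions at distance at least $2\pi/n$ from its own. On that side $\varrho^2\ge|c_\delta'|\sin^2\min\{2\pi\lambda/n,\pi/2\}$. So $d^2(c_\delta,c^*)$ is of exact order $\delta$, and $\Delta(c_0,c_\delta)=O(d(c_\delta,c^*)^4)$.
\end{example}

\section{Uniqueness and convexity of minimizing geodesics}\label{sec:geo}
Throughout this section $\mu_0,\mu_1\in\cM^0\setminus\{0\}$ and $\cV=\cV(\mu_0,\mu_1)$. The closure constraint couples all trajectories of a plan. We first decouple them by means of a bounded Lagrange multiplier. We then show that optimal trajectories avoid the tip of the cone and do not cross. For an oval, this determines them from their initial direction.

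\subsection{The multiplier of the closure constraint}
\begin{lemma}\label{lem:mult}
There is $p\in L^\infty([0,1],\C)$ such that every optimal plan minimizes $\int A_p\dd P$ among all plans from $\mu_0$ to $\mu_1$, closed or not, where
\[
A_p(\gamma):=\int_0^1\Big(|\dot\gamma|_\lambda^2-p\cdot F(\gamma)\Big)\dd t .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:moment}, every plan from $\mu_0$ to $\mu_1$ has its moment in $\cH_0$. For $m\in\cH_0$, let $W(m)$ be the infimum of the action over such plans with moment $m$. The function $W$ is convex and nonnegative. It is bounded near $0$, by Lemma \ref{lem:close} applied to \eqref{eq:P0} with $a=m/L_{P^0}$. So it has a subgradient $T\in\cH_0^*$ at $0$, and
\begin{equation}\label{eq:sub}
A(P')-T(m_{P'})\ge\cV^2\quad\text{for every plan $P'$ from $\mu_0$ to $\mu_1$}.
\end{equation}
Optimal plans give equality. It remains to show that $T$ is represented by a bounded function.

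Fix an optimal plan $P$ and $a\in\cH_0$, and put $\psi(t,x):=a(t)\cdot e^{ix}$. Let $P_\eps$ be the image of $P$ under
\[
\gamma=re^{i\theta}\ \longmapsto\ \gamma^\eps:=\gamma\exp\big(\eps(2\psi+i\lambda^{-2}\partial_x\psi)(t,\theta)\big).
\]
It has the same endpoints as $P$. Using $\partial_x^2\psi=-\psi$, we find
\begin{align*}
|\dot\gamma^\eps|_\lambda^2=|\dot\gamma|_\lambda^2&+\eps\Big(2\dot a\cdot\frac{\mathrm d}{\mathrm dt}F(\gamma)+\big(4\dot r^2+(4\lambda^2-2)r^2\dot\theta^2\big)\psi+4r\dot r\dot\theta\,\partial_x\psi\Big)\\
&+O(\eps^2)\big(|\dot\gamma|^2+r^2|\dot a|^2\big).
\end{align*}
The first order term containing $\dot a$ has $P$-integral $2\dot a\cdot\dot m_P=0$. Therefore
\[
A(P_\eps)=\cV^2+\eps\int_0^1\alpha\cdot a\dd t+O(\eps^2),
\]
where $\alpha$ does not depend on $a$, and $|\alpha(t)|\le C\int|\dot\gamma_t|_\lambda^2\dd P=C\cV^2$ by Lemma \ref{lem:compact}.

Similarly, $F(\gamma^\eps)$ equals $F(\gamma)+\eps(4\psi+i\lambda^{-2}\partial_x\psi)F(\gamma)$ plus a remainder whose time derivative is $O(\eps^2)(r|\dot\gamma|+r^2|\dot a|)$. Thus $m_{P_\eps}=\eps Qa+O(\eps^2)$ in $\cH_0$, where $Q(t)$ is the real symmetric matrix given by
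\[
Q(t)a=\int\Big(4(a\cdot e^{ix})e^{ix}+\lambda^{-2}(a\cdot ie^{ix})ie^{ix}\Big)\dd\mu_t(x).
\]
We have $Q\ge\min\{4,\lambda^{-2}\}\min L_P>0$, and $Q$ is Lipschitz in $t$ by \eqref{eq:moment}. So $a\mapsto Qa$ is a bijection of $\cH_0$. Differentiating \eqref{eq:sub} along $P_\eps$ at $\eps=0$ gives $T(Qa)=\int\alpha\cdot a\dd t$. Hence $T$ is represented by $p:=Q^{-1}\alpha\in L^\infty$.
\end{proof}

\subsection{Optimal trajectories do not cross}
Fix an optimal plan $P$, and let $\Sigma:=\{\alpha\gamma:\alpha\ge0,\ \gamma\in\supp P\}$, with the support taken in $\cH$.

\begin{lemma}\label{lem:exchange}
Let $\gamma,\tilde\gamma\in\Sigma$. If $\zeta\in\cH$ joins $\gamma_0$ to $\tilde\gamma_1$ and $\tilde\zeta\in\cH$ joins $\tilde\gamma_0$ to $\gamma_1$, then
\begin{equation}\label{eq:exchange}
A_p(\gamma)+A_p(\tilde\gamma)\le A_p(\zeta)+A_p(\tilde\zeta).
\end{equation}
In particular, if $\gamma_t=\tilde\gamma_t$, the trajectory that follows $\gamma$ until time $t$ and $\tilde\gamma$ afterwards minimizes $A_p$ for its endpoints.
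\end{lemma}
\begin{proof}
Suppose that \eqref{eq:exchange} fails. Since $A_p$ is continuous, it also fails for all pairs near $(\gamma,\tilde\gamma)$, once we adjust the endpoints of $\zeta,\tilde\zeta$ by adding affine functions. We may therefore assume that $\gamma=\alpha\gamma^1$ and $\tilde\gamma=\tilde\alpha\gamma^2$, with $\gamma^1,\gamma^2\in\supp P$ and $\alpha,\tilde\alpha>0$.

Let $\nu,\tilde\nu$ be the restrictions of $P$ to small balls around $\gamma^1,\gamma^2$, normalized to mass one. For $\sigma,\tilde\sigma$ in these balls, let $Z(\sigma,\tilde\sigma)$ and $\tilde Z(\sigma,\tilde\sigma)$ be the adjusted competitors for the pair $(\alpha\sigma,\tilde\alpha\tilde\sigma)$. For small $\eps>0$,
\[
P-\eps(\alpha^2\nu+\tilde\alpha^2\tilde\nu)+\eps Z_\#(\nu\otimes\tilde\nu)+\eps\tilde Z_\#(\nu\otimes\tilde\nu)
\]
is a plan. By homogeneity it has the same endpoints as $P$ and a smaller integral of $A_p$, contradicting Lemma \ref{lem:mult}. The last claim holds because the two concatenations at time $t$ give equality in \eqref{eq:exchange}.
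\end{proof}

Taking $\tilde\gamma=\gamma$, we see that each $\gamma\in\Sigma$ is a minimizer. Where a minimizer does not vanish, it satisfies the Euler--Lagrange equations
\begin{equation}\label{eq:EL}
\ddot r=\lambda^2r\dot\theta^2-r\,p\cdot e^{i\theta},\qquad 2\lambda^2\frac{\mathrm d}{\mathrm dt}(r^2\dot\theta)=-r^2\,p\cdot ie^{i\theta}.
\end{equation}
As $p$ is bounded, on each such interval the minimizer is $C^1$ and is determined by its position and velocity at one time.

\begin{lemma}\label{lem:tip}
A trajectory $\gamma\in\Sigma\setminus\{0\}$ has no zero in $(0,1)$. If $\mu_j$ has full support, where $j\in\{0,1\}$, then also $\gamma_j\ne0$.
\end{lemma}
\begin{proof}
By time reversal, it suffices to exclude a zero $t_0\in[0,1)$ such that $\gamma\ne0$ on some interval $(t_0,t_1)$, where $\mu_0$ has full support if $t_0=0$.

\emph{Step 1: the trajectory leaves the tip along a ray with positive speed.} By \eqref{eq:EL},
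\[
\frac{\mathrm d}{\mathrm dt}|\dot\gamma|_\lambda^2=-p\cdot\frac{\mathrm d}{\mathrm dt}F(\gamma),\qquad
\frac{\mathrm d^2}{\mathrm dt^2}r^2=2|\dot\gamma|^2_\lambda-2p\cdot F(\gamma).
\]
The first identity shows that $\log(r^2+|\dot\gamma|_\lambda^2)$ is Lipschitz on $(t_0,t_1)$. So $|\dot\gamma|_\lambda\to\beta\in(0,\infty)$ as $t\downarrow t_0$. The second identity then gives $r\sim\beta(t-t_0)$ and $\dot r\to\beta$. Since $r^2\dot\theta\to0$, integrating the second equation of \eqref{eq:EL} yields $\dot\theta=O(t-t_0)$. Thus $\theta$ has a limit $\theta_*$.

\emph{Step 2: starting away from the tip gains to first order.} On the sector $|\theta-\theta_*|<\min\{1,1/\lambda\}$, use the coordinate $Z=re^{i\lambda(\theta-\theta_*)}$. Its image is a convex sector $K\subset\{\operatorname{Re}Z>0\}$. The integrand of $A_p$ becomes $|\dot Z|^2-p\cdot\hat F(Z)$, where $\hat F$ is homogeneous and $D\hat F$ is Lipschitz on $K$. On a short interval $(t_0,t_2]$ the trajectory stays in $K$ and satisfies $2\ddot Z=-D\hat F(Z)^\top p$, with $\dot Z(t_0+)=\beta$.

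Let $u\in K$ and $\chi(t):=(t_2-t)/(t_2-t_0)$. Replace $Z$ by $Z+\eps\chi u$ on $[t_0,t_2]$, with $\eps>0$. An integration by parts shows that the part of $A_p(\gamma)$ over $[t_0,1]$ changes by
\begin{equation}\label{eq:gain}
-2\eps\beta\operatorname{Re}u+O(\eps^2).
\end{equation}

\emph{Step 3: contradiction.} Suppose that $t_0>0$. Since $0\in\Sigma$, Lemma \ref{lem:exchange} shows that the trajectory equal to $0$ before $t_0$ and to $\gamma$ afterwards is a minimizer. Moving radially from $0$ to $\eps u$ during $[0,t_0]$ costs only $O(\eps^2)$, so \eqref{eq:gain} contradicts minimality.

Suppose that $t_0=0$. Since $\mu_0$ has full support, some $\tilde\gamma\in\supp P$ starts at a point with coordinate $u\in K$. Apply \eqref{eq:exchange} to $\gamma$ and $\eps\tilde\gamma$, with $\zeta_t=t\eps\tilde\gamma_1$ and with $\tilde\zeta$ the modified trajectory of Step 2. Both $A_p(\eps\tilde\gamma)$ and $A_p(\zeta)$ are $O(\eps^2)$, so \eqref{eq:gain} is again a contradiction.
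\end{proof}

\begin{lemma}\label{lem:graph}
Assume that $\mu_0$ has full support and no atoms. There is a Borel map $\Gamma:S^1\to\cH$, defined $\mu_0$-a.e., such that $\Gamma_0(x)=e^{ix}$ and
\begin{equation}\label{eq:graph}
\int\Psi\dd P=\int\Psi(\Gamma(x))\dd\mu_0(x)
\end{equation}
for every optimal plan $P$ and every homogeneous Borel $\Psi\ge0$ on $\cH$. For $t<1$ we have $\Gamma_t(x)\ne0$, and the argument of $\Gamma_t(x)$, continued in time from $x\in\R$, is nondecreasing in $x$. The same holds for $t=1$ if $\mu_1$ has full support.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:tip}, each $\gamma\in\Sigma\setminus\{0\}$ has continuous angle functions $\theta:[0,1)\to\R$. Suppose that angle functions of $\gamma$ and $\tilde\gamma$ agree at some $t\in(0,1)$. After rescaling, $\gamma_t=\tilde\gamma_t$. Their concatenation is a minimizer by Lemma \ref{lem:exchange}, so it is $C^1$ at $t$. Thus the velocities agree, and $\gamma=\tilde\gamma$ by uniqueness for \eqref{eq:EL}. Hence two angle functions are either strictly ordered on $(0,1)$, or they coincide and belong to proportional trajectories.

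For $x\in\R$, let $I_x$ be the convex hull of the values $\theta(\frac12)$ over all angle functions with $\theta(0)=x$. These intervals are pairwise disjoint, so only countably many contain more than one point. Outside a countable set of directions $x$, there is therefore at most one $\gamma\in\Sigma$ with $\gamma_0=e^{ix}$. Call it $\Gamma(x)$ when it exists. Since $\Sigma$ is a countable union of closed sets, $\Gamma$ is Borel by the Lusin--Souslin theorem.

As $\mu_0$ has no atoms and $\gamma_0\ne0$ on $\Sigma\setminus\{0\}$, we have $\gamma=|\gamma_0|\Gamma(\arg\gamma_0)$ for $P$-a.e.\ $\gamma\neq0$. This gives \eqref{eq:graph} for $P$. The average of two optimal plans is optimal, and its support contains both supports. Applying the construction to it shows that $\Gamma$ is independent of $P$, up to a $\mu_0$-null set. The last two assertions follow from Lemma \ref{lem:tip} and the ordering of angle functions.
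\end{proof}

\subsection{Uniqueness result}
\begin{theorem}\label{thm:geodesic}
Let $\lambda>0$, let $c_0$ be an oval, and let $c_1\in\cI$ be any loop. Denote their length measures by $\mu_0,\mu_1$.
\begin{enumerate}
\item[(a)] The identity $D(c_0,c_1)=\cV(\mu_0,\mu_1)$ holds if and only if $c_1$ is convex.
\item[(b)] If $c_1$ is convex, the metric space $(\cI/\Pi,D)$ contains exactly one constant speed minimizing geodesic from $c_0$ to $c_1$. It consists of convex loops.
\item[(c)] If $c_1$ is convex and has no corners, the infimum defining $D(c_0,c_1)$ is attained by exactly one path, and this is a path of convex loops.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q_0=\Phi(c_0)$ and define $\hat q_t:=|q_0|\,\Gamma_t(\arg q_0)$. By Lemma \ref{lem:graph}, $\hat q$ is a closed path with $\hat q_0=q_0$, $\mu[\hat q_1]=\mu_1$ and $E(\hat q)=\cV^2$, and $\hat q_t$ is monotone for $t<1$.

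Let $q^n$ be any closed paths with $q_0^n=q_0$, $\mu[q_1^n]=\mu_1$ and $E(q^n)\to\cV^2$. We claim that
\begin{equation}\label{eq:strong}
q_t^n\to\hat q_t\ \text{ in }L^2\qquad\text{for every }t\in[0,1].
\end{equation}
For continuous $u:S^1\to\C$, the function $\psi(z,w):=\big|w-|z|u(\arg z)\big|^2$ is continuous and homogeneous. Lemma \ref{lem:compact}, applied to arbitrary subsequences, and \eqref{eq:graph} give
\[
\big\|q_t^n-|q_0|u(\arg q_0)\big\|_{L^2}\longrightarrow\|\Gamma_t-u\|_{L^2(\mu_0)}=\big\|\hat q_t-|q_0|u(\arg q_0)\big\|_{L^2}.
\]
So $\limsup_n\|q^n_t-\hat q_t\|_{L^2}\le2\|\Gamma_t-u\|_{L^2(\mu_0)}$. Continuous functions are dense in $L^2(\mu_0)$, and \eqref{eq:strong} follows.

(a) One implication is Theorem \ref{thm:equiv}. If $D(c_0,c_1)=\cV$, then \eqref{eq:strong} applies to a minimizing sequence and gives $d(\Phi(c_1),\hat q_1)=0$. As $t\uparrow1$, the monotone functions $\hat q_t$ converge to $\hat q_1$ in $L^2$. Hence \eqref{eq:proj} yields $d(c_1,c_1^*)=0$, and $c_1$ is convex by Lemma \ref{lem:shift}.

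(b) By Lemma \ref{lem:shift}, $D$ separates the points of $\cI/\Pi$. Existence is Corollary \ref{cor:geo}. Let $0<t<1$, and let $c\in\cI$ satisfy $D(c_0,c)=t\cV$ and $D(c,c_1)=(1-t)\cV$. Concatenate almost optimal paths from $c_0$ to $c$ and from $c$ to $c_1$, run on $[0,t]$ and $[t,1]$, after reparametrizing the second to match the first. Their energies tend to $t\cV^2+(1-t)\cV^2=\cV^2$. By \eqref{eq:strong}, $d(\Phi(c),\hat q_t)=0$. By Lemma \ref{lem:shift}, $c$ is a reparametrization of the convex loop with SRVT $\hat q_t$.

(c) Here $\mu_1$ has full support, so $\hat q_1$ is monotone. Hence $\hat q_1=\Phi(c_1\circ\phi)$ for some $\phi\in\Pi$, and $\hat q$ attains the infimum. Uniqueness follows from \eqref{eq:strong} for a constant sequence.
\end{proof}

\section{Towards optimization over all loops}\label{sec:opt}
The problems considered in \cite{CI} are posed over convex loops from the outset. For objectives built from the length measure and from elastic distances to convex references, this restriction turns out to be automatic.

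\begin{corollary}
Let $c_1,\dots,c_N$ be convex loops, $\alpha_1,\dots,\alpha_N>0$, and $\mathcal F:\cM^0\to\R$. Then
\[
\inf_{c\in\cI}\Big\{\mathcal F(\mu_c)+\sum_j\alpha_jD^2(c_j,c)\Big\}=\inf_{\mu\in\cM^0\setminus\{0\}}\Big\{\mathcal F(\mu)+\sum_j\alpha_j\cV^2(\mu_{c_j},\mu)\Big\}.
\]
If some $c_j$ is an oval, the minimizers on the left are exactly the convex loops whose length measures are minimizers on the right. The same statements hold with $(d,\cU)$ in place of $(D,\cV)$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:equiv}, the left objective at $c$ is at least the right objective at $\mu_c$, with equality for convex $c$. If some $c_j$ is an oval, Theorems \ref{thm:converse} and \ref{thm:geodesic} make the inequality strict for every nonconvex $c$.
\end{proof}

The right-hand problem is convex whenever $\mathcal F$ is. Taking $\mathcal F=0$, we find that every Fr\'echet mean of ovals in the space of all closed shapes is a convex loop, for either elastic distance.

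\small
\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.
\bibitem{BCKKNP} M. Bauer, N. Charon, E. Klassen, S. Kurtek, T. Needham and T. Pierron. Elastic metrics on spaces of Euclidean curves: theory and algorithms. \emph{J. Nonlinear Sci.} 34:56, 2024.
\bibitem{BCNN} M. Bauer, N. Charon, T. Needham and M. Nishino. Path constrained unbalanced optimal transport. arXiv:2402.15860.
\bibitem{BHK} M. Bauer, E. Hartman and E. Klassen. The square root normal field distance and unbalanced optimal transport. \emph{Appl. Math. Optim.} 85(3), 2022.
\bibitem{Bre} Y. Brenier. The dual least action problem for an ideal, incompressible fluid. \emph{Arch. Rational Mech. Anal.} 122:323--351, 1993.
\bibitem{CP} N. Charon and T. Pierron. On length measures of planar closed curves and the comparison of convex shapes. \emph{Ann. Global Anal. Geom.} 60:863--901, 2021.
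\bibitem{CPSV} L. Chizat, G. Peyr\'e, B. Schmitzer and F.-X. Vialard. Unbalanced optimal transport: dynamic and Kantorovich formulations. \emph{J. Funct. Anal.} 274:3090--3123, 2018.
\bibitem{CF} A. Cianchi and A. Ferone. A strengthened version of the Hardy--Littlewood inequality. \emph{J. Lond. Math. Soc.} 77:581--592, 2008.
\bibitem{CI} G. Cristinelli and J. A. Iglesias. Towards sparse optimization over convex loops: Equivalence of Square Root Velocity distance and Wasserstein-Fisher-Rao. arXiv:2603.22009, 2026.
\bibitem{GGV} T. Gallou\"et, R. Ghezzi and F.-X. Vialard. Regularity theory and geometry of unbalanced optimal transport. \emph{J. Funct. Anal.} 289:111042, 2025.
\bibitem{GV} T. Gallou\"et and F.-X. Vialard. The Camassa--Holm equation as an incompressible Euler equation: a geometric point of view. \emph{J. Differential Equations} 264:4199--4234, 2018.
\bibitem{HBK} E. Hartman, M. Bauer and E. Klassen. Square root normal fields for Lipschitz surfaces and the Wasserstein Fisher Rao metric. \emph{SIAM J. Math. Anal.} 56:2171--2190, 2024.
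\bibitem{Lem} M. Lemou. Extended rearrangement inequalities and applications to some quantitative stability results. arXiv:1509.08287.
\bibitem{LMS} M. Liero, A. Mielke and G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211:969--1117, 2018.
\bibitem{MSJ} W. Mio, A. Srivastava and S. Joshi. On shape of plane elastic curves. \emph{Int. J. Comput. Vis.} 73:307--324, 2007.
\bibitem{NBNC} M. Nishino, M. Bauer, T. Needham and N. Charon. A Benamou--Brenier proximal splitting method for constrained unbalanced optimal transport. arXiv:2512.09250.
\bibitem{SKJJ} A. Srivastava, E. Klassen, S. H. Joshi and I. H. Jermyn. Shape analysis of elastic curves in Euclidean spaces. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 33:1415--1428, 2011.
\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
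\bibitem{YMSM} L. Younes, P. W. Michor, J. Shah and D. Mumford. A metric on shape space with explicit geodesics. \emph{Rend. Lincei Mat. Appl.} 19:25--57, 2008.
\end{thebibliography}

\end{document}
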